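\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Enc}{\mathrm{Encode}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\KGen}{\mathrm{KeyGen}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Test}{\mathsf{Test}}
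\newcommand{\Open}{\mathsf{Open}}
\newcommand{\PRG}{\mathsf{PRG}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Bin}{Bin}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{An Oracle Separation of Fixed-Alphabet, Constant-Noise\\
Public-Key Pseudorandom Codes from Secret-Key Codes\\
and Indistinguishability Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The codewords of a pseudorandom code (PRC) look uniform, yet the holder of a
secret key can decode them after noise. We ask whether generic cryptography can
make the encoder of a secret-key PRC public.

We construct an oracle relative to which exponentially secure pseudorandom
generators and indistinguishability obfuscation exist, the latter for all oracle
circuits. So do constant-rate secret-key PRCs over every fixed alphabet of size
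$q$ that correct any fraction below $1-1/q$ of efficient key-independent
adversarial deletions. Relative to the same oracle, no uniform public-key PRC
over a fixed alphabet tolerates any constant rate of random erasures, deletions
or substitutions, even if it carries no message and need only be detected with
inverse-polynomial advantage. We also locate the boundary exactly. If the
alphabet size $q$ and the noise rate $\delta$ vary with the security parameter,
with $q$ and $1/(1-\delta)$ polynomially bounded, then robust zero-bit public-key
PRCs exist relative to the oracle if and only if
$\log(1/(1-\delta))=o(\log q)$. These results rule out relativising
constructions. They do not affect constructions from concrete assumptions such
as LPN.
\end{abstract}

\section{Introduction}\label{sec:intro}

Christ and Gunn~\cite{CG} defined a \emph{pseudorandom code} (PRC) to be an
error-correcting code whose codewords look uniform to anyone who lacks the
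decoding key. The code is \emph{public-key} if encoding needs only a public key
and the codewords still look uniform to those who hold that key. A party can
then embed a robust watermark, or a robust hidden message, without being trusted
to detect one.

Dehmel and Li~\cite{DL} showed that publishing the encoder has a price. A
deletion channel that can sample codewords for itself defeats every
multi-message PRC over a fixed alphabet once the deletion fraction exceeds
$1-\gamma_q$. Here $\gamma_q$ is the Chv\'atal--Sankoff constant, the limiting
normalised length of a longest common subsequence (LCS) of two uniform $q$-ary
words. Is this the whole price? Below the ceiling one might hope for a compiler
that takes a secret-key PRC and hides its key using public-key cryptography. For
ordinary encryption, indistinguishability obfuscation (iO) achieves the passage
from secret-key to public-key~\cite{SW}. For PRCs such a compiler would apply to
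the binary edit-robust codes of Christ, Golowich, Gunn, Moitra and
Wichs~\cite{CGGMW}, who note that they cannot obtain public encoding by their
methods. We show that no relativising compiler exists, at any constant noise
rate over any fixed alphabet.

\subsection{Our results}

Consider a channel that erases, deletes or substitutes each symbol of a $q$-ary
word independently with probability $\delta$. Both parameters may depend on the
security parameter $\lambda$. We call $(q,\delta)$ \emph{admissible} if the
integer $q\ge2$ and the rational $\delta\in(0,1)$ are computable in time
polynomial in $\lambda$, and $q$ and $1/(1-\delta)$ are polynomially bounded.
The \emph{noise exponent} is
\[
\nu(\lambda):=\frac{\log(1/(1-\delta))}{\log q}.
\]
It is a positive constant when $q$ and $\delta$ are fixed. Throughout, the
algorithms of a code are uniform.

\begin{theorem}[Separation]\label{thm:main}
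There is an oracle relative to which all of the following hold.
\begin{enumerate}
\item Exponentially secure pseudorandom generators exist, and so does
exponentially secure iO for all oracle circuits.
\item Exponentially secure secret-key PRCs exist against random erasures, for
every admissible $(q,\delta)$. For fixed $q$ they also exist, with constant
rate, against any fraction below $1-1/q$ of efficient key-independent
adversarial deletions, and against any fraction below $1-\gamma_q$ of worst-case
insertions and deletions.
\item For every admissible $(q,\delta)$ and each of the three random channels, a
robust zero-bit public-key PRC exists if and only if $\nu(\lambda)\to0$. If
$\nu$ is bounded away from zero, every zero-bit public-key PRC has at most
negligible detection advantage.
\end{enumerate}
\end{theorem}

Hence no relativising construction, and in particular no fully black-box
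one~\cite{RTV}, obtains a fixed-alphabet, constant-noise public-key PRC from
secret-key PRCs, pseudorandom generators and iO. This covers constructions that
obfuscate the secret-key encoder and decoder, that nest obfuscations, or that
assume subexponential security. It also covers anything that follows from these
primitives by a relativising proof, such as public-key encryption~\cite{SW}. In
the adversarial-deletion model of~\cite{DL}, the ceiling relative to our oracle
falls to zero for every constant list size (Corollary~\ref{cor:deletion}).

The oracle attaches an independent random table to every key and lets the holder
of the key search that table exhaustively. This gives the secret-key codes. The
\emph{Probe Lemma} (Lemma~\ref{lem:probe}) turns any noise-tolerant decoder into
a statistical test that has a short description and uses few tables. An attacker
needs access to those tables, but their keys may be hidden inside an obfuscated
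encoder. We therefore add a query that runs a given sampler, notes which tables
it reads, and selects those that best explain its output.

Looking inside a program in this way ought to destroy iO, since equivalent
programs may read different tables. The main point of the construction is that
it does not. We charge a penalty quadratic in the number of selected tables, and
show that the best choice among the tables \emph{read} is then also the best
choice among \emph{all} tables (Lemma~\ref{lem:unread}). The first description
of the query shows that it touches few tables, which protects the secret-key
codes. The second shows that it uses only the outputs of the sampler, which
protects iO.

\subsection{Related work}\label{sec:related}

Public-key PRCs for constant substitution rates are known from LPN and other
concrete assumptions~\cite{CG,GG,DFV}. Huang, Li, Mao and Zhou~\cite{HLMZ}
convert substitution-robust codes into public-key codes for a sublinear number
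of oblivious edits.

The closest earlier results are the separations of Garg, Gunn and
Wang~\cite{GGW} and of D\"ottling, M\"uller and Rajasree~\cite{DMR}. They show
that generic cryptography does not give binary constant-noise PRCs in a
black-box way. Their idea of combining heavy queries with hypercontractivity is
the basis of our Probe Lemma. Their worlds contain no secret-key PRCs, however,
so they do not address what a public key adds. In the other direction, two
recent preprints~\cite{KA,Outside} separate public-key cryptography from
secret-key PRCs. There public-key PRCs are absent because public-key encryption
is. Theorem~\ref{thm:main} provides both ingredients at once, together with an
obfuscator that may be applied to them. Black-box conversions between noise
models are studied in~\cite{Thresholds}.

Oracles that implement iO for oracle circuits go back to Asharov and
Segev~\cite{AS}, and circuits that call the primitive itself appear
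in~\cite{GMM}. That a short program can give more power than access to its
outputs is the theme of the impossibility results for
obfuscation~\cite{BGI,GK}. Our selection rule is a form of complexity-penalised
estimation~\cite{BC}. We also borrow the heavy-query procedure of~\cite{IR,BM},
the synthetic-IV construction of~\cite{RS}, and the multi-instance method for
non-uniform security~\cite{IK,CGLQ}.

\section{Preliminaries and analytic input}\label{sec:prelim}

\subsection{Channel models}\label{sec:channels}

Each of the three \emph{random channels} hits every position independently with
probability $\delta$. The erasure channel replaces a hit symbol by ``?'', the
deletion channel removes it, and the substitution channel replaces it by a
uniform symbol. The last two can be simulated from the output of the first, up
to negligible sampling error. It therefore suffices to prove impossibility for
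erasures.

An \emph{adversarial deletion channel} sees a word of length $n$ and deletes at
most $\delta n$ of its symbols. It is \emph{key-independent} if it has neither a
key nor access to the encoder, and \emph{oblivious} if it also chooses the
deleted positions without looking at the word.

\subsection{Definitions and notation}\label{sec:definitions}

Write $\Sigma_q:=\{0,\dots,q-1\}$, and let $U$ denote a uniform word in
$\Sigma_q^n$. A PPT algorithm is a uniform probabilistic oracle machine with a
polynomial clock.

\begin{definition}[Pseudorandom code]\label{def:prc}
A \emph{zero-bit public-key scheme} consists of PPT algorithms
$\KGen(1^\lambda)\to(\sk,\pk)$, $\Enc(\pk)\to\Sigma_q^n$ and
$\Dec(\sk,\cdot)\to\bits$, where $n=n(\lambda)$ is computable in polynomial time.
It is a \emph{PRC} if no PPT algorithm given $(1^\lambda,\pk)$ distinguishes
polynomially many independent codewords from independent uniform words with
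non-negligible advantage. Its \emph{detection advantage} for a random channel
$\mathcal N$ is
\[
\Pr[\Dec(\sk,\mathcal N(\Enc(\pk)))=1]-\Pr[\Dec(\sk,\mathcal N(U))=1],
\]
and it is \emph{robust} if this is $1-\negl(\lambda)$. In a \emph{secret-key}
PRC the encoder uses $\sk$ and the distinguisher receives no key. In a
\emph{multi-bit} PRC the encoder also takes a message, which the distinguisher
may choose and the decoder should recover.
\end{definition}

Circuits may have oracle gates. The \emph{length} $|C|$ of a circuit is the
length of its binary description, which may be padded. We use a description
format in which $C$ has at most $|C|$ inputs and the queries made in one
evaluation of $C$ have total length less than $|C|$. A \emph{sampler} is a
circuit whose description specifies $q$ and $n$ and whose output is read as a
word in $\Sigma_q^n$. It is run on (a prefix of) $|C|$ random bits.

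An \emph{indistinguishability obfuscator} is a PPT algorithm that maps
$(1^\lambda,C)$ to a circuit computing the same function as $C$, such that its
outputs on any two equivalent circuits of equal length are indistinguishable.
Put $\sigma:=\lfloor2^{\lambda/10}\rfloor$. A primitive is \emph{exponentially
secure} if all oracle circuits of length at most $\sigma$ have advantage
$O(1/\sigma)$ against it.

Our oracle is determined by a countable family of independent random variables,
called \emph{cells}. An assignment $\omega$ of contents to all cells is a
\emph{world}. We often use the following fact. If a procedure adaptively reads
finitely many cells, then conditionally on its coins and on what it has read,
the other cells are \emph{fresh}: independent, with their original laws.

\subsection{Hypercontractivity and transfer}\label{sec:analytic}

\begin{lemma}[Small sets under erasure]\label{lem:hyper}
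For every $\nu_0>0$ there is $\alpha>0$ with the following property. Let
$q\ge2$ and $0<1-\delta\le q^{-\nu_0}$, and let $Y$ be the output of the erasure
channel on $U\in\Sigma_q^n$. If $f$ takes values in $[0,1]$ and
$g(x):=\E[f(Y)\mid U=x]$, then
\[
\E[g(U)^2]\le(\E[g(U)])^{1+\alpha}.
\]
\end{lemma}
\begin{proof}
Put $\epsilon:=1-\delta$ and $\mu:=\E f(Y)=\E g(U)$. Let
$f=\sum_{I\subseteq[n]}f_I$ be the orthogonal (Efron--Stein) decomposition with
respect to the independent coordinates of $Y$. In one coordinate, the operator
$W:f\mapsto g$ preserves constants and means, and
$WW^\ast g=\epsilon g+(1-\epsilon)\E g$. So $W$ has norm $\sqrt\epsilon$ on
mean-zero functions, and in $n$ coordinates
\[
\E[g(U)^2]\le\sum_I\epsilon^{|I|}\|f_I\|_2^2.
\]
Every value of a coordinate of $Y$ has probability at least
$\pi:=\epsilon(1-\epsilon)/q$. The General Hypercontractivity
Theorem~\cite[Chapter~10]{OD}, with exponent $4$, states that on such a product
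space
\[
\sum_I\rho^{|I|}\|f_I\|_2^2\le\|f\|_{4/3}^2,\qquad\text{where }\rho:=\sqrt\pi/3.
\]
The right-hand side is at most $\mu^{3/2}$. Since $\epsilon\le2^{-\nu_0}$ and
$1/q\ge\epsilon^{1/\nu_0}$, there is $\kappa\in(0,1)$, depending only on
$\nu_0$, with $\epsilon\le\rho^\kappa$. H\"older's inequality and
$\sum_I\|f_I\|_2^2\le\mu$ now give
$\E[g(U)^2]\le(\mu^{3/2})^\kappa\mu^{1-\kappa}$. Take $\alpha:=\kappa/2$.
\end{proof}

\begin{lemma}[Transfer to a fixed world]\label{lem:transfer}
For each large $\lambda$, let $\mathcal A_\lambda$ be a set of cells, and
consider at most $2^{2\sigma}$ randomised experiments, each reading at most
$2\sigma^2$ cells of $\mathcal A_\lambda$ and any number of other cells. Suppose
that each experiment succeeds with probability at most $p=p(\lambda)$ whenever
all cells outside $\mathcal A_\lambda$ and at most $2\sigma^5$ cells in it are
fixed arbitrarily and the rest are fresh. Then in almost every world, for all
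large $\lambda$, each experiment succeeds with probability at most $p+1/\sigma$
over its own coins.
\end{lemma}
\begin{proof}
We may assume $p\le1$. Let $w(\omega)$ be the success probability of one
experiment. Run it $\sigma^3$ times in the same world with independent coins.
Given the cells outside $\mathcal A_\lambda$ and the earlier runs, each run
succeeds with probability at most $p$. Hence $\E[w^{\sigma^3}]\le p^{\sigma^3}$,
and by Markov's inequality
\[
\Pr[w>p+1/\sigma]\le(1+1/\sigma)^{-\sigma^3}\le2^{-\sigma^2}.
\]
A union bound and the Borel--Cantelli lemma finish the proof.
\end{proof}

\section{The oracle}\label{sec:oracle}

\subsection{Construction}\label{sec:construction}

There are two kinds of cell. For every string $k$, called a \emph{key}, there is
a \emph{table} $R_k$. It has an independent uniform entry $R_k(q,i)\in\Sigma_q$
for every $q\ge2$ and every string $i$. A whole table counts as one cell. For
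every $s\ge1$ there are also uniformly random \emph{short cells}
\[
F(u)\in\bits^{s}\ \ (u\in\bits^{2s}),\qquad
G(\tau)\in\bits^{2s}\ \ (\tau\in\bits^{s}),\qquad
J(C)\in\bits^{s^{11}}\ \ (C\in\bits^{s}).
\]
Algorithms reach the cells only through the oracle $\Orc$. We define it in all
worlds simultaneously, by recursion on the query length. It returns $\bot$ on
malformed queries and accepts four kinds of query.
\begin{itemize}
\item $\Run(k,M,1^t)$ reads $R_k$, runs the Turing machine $M$ for $2^t$ steps
with access to $R_k$ alone, and returns the first $t$ bits of its output.
\item $\Obf(u)$, where $u=(C,r)$ and $|C|=|r|=s$, sets $\tau:=F(u)$ and returns
the \emph{handle} $(\tau,u\oplus G(\tau))$.
\item $\Eval(\tau,v,y)$, where $|\tau|=s$ and $|v|=2s$, sets
$u=(C,r):=v\oplus G(\tau)$. It returns $C^{\Orc}(y)$ if $F(u)=\tau$, and $\bot$
otherwise.
\item $\Test(C,\by,1^{sT})$ is Algorithm~\ref{alg:test}, which needs the next
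two definitions.
\end{itemize}
The cells \emph{read} by a computation are all those read in answering its
queries, including nested queries.

\begin{definition}[Probe]\label{def:probe}
A \emph{probe} $h$ for $\Sigma_q^n$ lists a randomised circuit $D$ with input in
$(\Sigma_q\cup\{?\})^n$ and one output bit, rationals $\delta,\beta\in(0,1)$, a
finite set $K_h$ of keys, and finitely many short cells with prescribed
contents. These short cells and the tables $R_k$, $k\in K_h$, are the cells
\emph{named} by $h$.

A \emph{simulated run} on $x\in\Sigma_q^n$ first builds a world in which the
named tables have their true contents, the named short cells have their
prescribed contents, and all other cells are drawn afresh. It then erases each
symbol of $x$ with probability $\delta$ and runs $D$ on the result in that
world. Let $a(x)$ be the probability that the run outputs $1$, and let $g_z(x)$
be the probability that it reads the cell $z$. Put
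\[
\chi(x):=\sum_{z\text{ not named}}g_z(x)^2,
\qquad
\phi_h(x):=\min\{1,\ a(x)+\chi(x)/\beta\}.
\]
For a distribution $P$ on $\Sigma_q^n$, let
$\gap(h,P):=\E_{x\sim P}\phi_h(x)-\E_U\phi_h(U)$.
\end{definition}

The function $\phi_h$ takes values in $[0,1]$. It depends on the true world only
through the tables with keys in $K_h$.

\begin{definition}[Score]\label{def:score}
Given $s,q,n$, put $T:=s^{10}$. Let $\mathcal H$ be the set of probes for
$\Sigma_q^n$ with descriptions of length at most $s$. For
$\bx\in(\Sigma_q^n)^T$ let
\[
\Lambda(\bx):=1+\sum_{h\in\mathcal H}
\exp\Big(T^{-1/2}\sum_{i=1}^T\big(\phi_h(x_i)-\E_U\phi_h(U)\big)\Big).
\]
For each fixed $\bx$ this is a function of the tables. For a set
$K\subseteq\bits^{\le s}$ of keys, let $\Lambda_K(\bx)$ be its average over all
tables with keys outside $K$. The \emph{score} is $S_K(\bx):=\ln\Lambda_K(\bx)$.
\end{definition}

We have $|\mathcal H|<2^{s+1}$. Every $h\in\mathcal H$ has $|D|\le s$,
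$|K_h|\le s$ and $K_h\subseteq\bits^{\le s}$. The function $S_K$ depends on the
world only through the tables with keys in $K$.

\begin{algorithm}[H]
\caption{$\Test(C,\by,1^{sT})$}\label{alg:test}
\begin{algorithmic}[1]
\Require a sampler $C$ for $\Sigma_q^n$ of length $s$, and
$\by\in(\Sigma_q^n)^T$, where $T=s^{10}$
\State split $J(C)$ into $r_1,\dots,r_T\in\bits^s$
\State $x_i\gets C^{\Orc}(r_i)$ for $i=1,\dots,T$
\State $A\gets$ the set of keys whose tables were read in line 2
\State $\widehat K\gets$ the set $K\subseteq A$ maximising $S_K(\bx)-3s|K|^2$,
with ties broken by a fixed order
\State \Return $1$ if $S_{\widehat K}(\by)\ge2s$, and $0$ otherwise
\end{algorithmic}
\end{algorithm}

The sampler and the probes make only queries shorter than $s$, so the recursion
is well founded. Lines 4 and 5 use no cells beyond the tables already read.

\subsection{Locality and invariance}\label{sec:locality}

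\begin{lemma}[Locality]\label{lem:local}
In every world, a query of length $N$ causes at most $N^2$ cell reads. The
address of each cell read, and the content of each short cell read, have length
$O(N)$. In particular, one evaluation of a circuit $C$ causes at most $|C|^2$
reads.
\end{lemma}
\begin{proof}
A well-formed query has $N\ge2$. It reads at most two cells directly, and these
obey the length bounds. It makes nested queries of total length at most $N-1$.
By induction it causes at most $2+(N-1)^2\le N^2$ reads.
\end{proof}

For a sampler $C$ of length $s$, let $K^\ast$ be defined like $\widehat K$, with
the same $\bx$, but maximising over \emph{all} $K\subseteq\bits^{\le s}$.

\begin{lemma}[Unread tables are not selected]\label{lem:unread}
With probability at least $1-3\cdot5^{-s}$ over the world, $\widehat K=K^\ast$
for every sampler of length $s$.
\end{lemma}
\begin{proof}
Fix $C$ and condition on all cells read in lines 1 and 2. This determines $\bx$
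and $A$, and leaves the tables with keys outside $A$ fresh. Let
$K\not\subseteq A$. The conditional expectation of $\Lambda_K(\bx)$ is then
$\Lambda_{K\cap A}(\bx)$, so Markov's inequality gives
\[
\Pr\big[S_K(\bx)-S_{K\cap A}(\bx)\ge3s|K|\big]\le e^{-3s|K|}.
\]
On the other hand,
\[
|K|^2-|K\cap A|^2\ge|K|^2-(|K|-1)^2\ge|K|.
\]
Outside the displayed event, $K$ therefore has a strictly smaller penalised
score than $K\cap A$. It follows that
\[
\Pr[\widehat K\ne K^\ast]\le\sum_{j\ge1}\big(2^{s+1}e^{-3s}\big)^j\le3\cdot10^{-s}.
\]
There are at most $2^s$ samplers of length $s$.
\end{proof}

\section{Main probe lemma and public-key ceiling}\label{sec:attack}

\subsection{Probe lemma}\label{sec:probe}

Fix a zero-bit public-key scheme and admissible $(q,\delta)$. The scheme may use
all four kinds of query. Given a world and a key pair, let $P$ be the
distribution of $\Enc(\pk)$. Let $d(x)$ be the probability that
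$\Dec(\sk,\cdot)$ accepts $x$ after erasures, and put
\[
\Delta:=\E_{x\sim P}\,d(x)-\E_U\,d(U).
\]
The average of $\Delta$ over the key pair is the detection advantage. The next
lemma does not assume pseudorandomness.

\begin{lemma}[Probe Lemma]\label{lem:probe}
For every $\nu_0>0$ and every inverse polynomial $\zeta=\zeta(\lambda)$ there is
a polynomial $s_0$ with the following property. If $\nu(\lambda)\ge\nu_0$, then
with probability at least $1-2\zeta$ over the world and the key pair, some probe
$h$ of description length at most $s_0(\lambda)$ has
$\gap(h,P)\ge\Delta-\zeta$.
\end{lemma}
\begin{proof}
Let $D$ be a circuit for $\Dec(\sk,\cdot)$. Let the polynomial $t$ bound the
running time of $\KGen$, the lengths of $D$ and of a sampler for $\Enc(\pk)$,
and the description length of $\delta$. By Lemma~\ref{lem:local}, each of the
three algorithms reads at most $Q:=t^2$ cells. Take $\alpha$ from
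Lemma~\ref{lem:hyper}. Choose rational inverse polynomials $\beta$ and then
$\theta$ in $(0,1)$ so that
\begin{equation}\label{eq:parameters}
2\big(5\sqrt{Q\beta}\big)^{1/2}+Q\theta^\alpha/\beta\le\zeta^2.
\end{equation}

\emph{Construction.} Start with the set $H$ of cells read by $\KGen$. Consider
the probe with circuit $D$ and parameters $\delta,\beta$ that names $H$ and
prescribes the true contents of its short cells. While some cell $z\notin H$ has
$\E_Ug_z(U)>\theta$ for this probe, add the first such cell to $H$ and update
the probe. Only finitely many cells can be read by $D$, so the process stops.
Let $h$ be the final probe.

To bound the number of additions, run $D$ once in the true world on an
independent erased uniform word. At each stage of the process the cells outside
$H$ are fresh, so this run is conditionally distributed as a simulated run. It
therefore reads the next added cell with conditional probability greater than
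$\theta$. The added cells are distinct and the run reads at most $Q$ cells, so
the expected number of additions is at most $Q/\theta$. Except with probability
$\zeta$ we have $|H|\le Q+Q/(\theta\zeta)$. By Lemma~\ref{lem:local}, the
description of $h$ then has length at most a fixed polynomial $s_0$.

From now on condition on the coins of $\KGen$, on $H$, and on the contents of
$H$. This fixes the functions $a$, $g_z$ and $\chi$ of the probe, and leaves the
cells outside $H$ fresh.

\emph{Uniform words rarely single out a cell.} For $z\notin H$, let $f_z(y)$ be
the probability that a simulated run reads $z$, given that the erased word is
$y$. Lemma~\ref{lem:hyper} applied to $f_z$ gives
$\E_U[g_z(U)^2]\le\theta^\alpha\E_Ug_z(U)$. Since $\sum_zg_z(x)\le Q$ for every
$x$,
\begin{equation}\label{eq:chi}
\E_U\chi(U)\le Q\theta^\alpha.
\end{equation}

\emph{The simulation is accurate where $\chi$ is small.} Generate $x$ either by
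running the encoder in the true world or by sampling it uniformly. Let $V$ be
the set of cells outside $H$ read in doing so. Thus $|V|\le Q$, and $V$ is empty
in the uniform case. Condition also on the randomness used and on the contents
of $V$. This fixes $x$ and leaves the cells outside $H\cup V$ fresh.

Consider two runs of $D$ on independent erasures of $x$, with independent coins,
both in the true world. Couple them to two independent simulated runs, as
follows. True run $i$ uses the erasures and coins of simulated run $i$. When it
reads a cell outside $H\cup V$ that has not yet been sampled, that cell receives
its content in the world of simulated run $i$. The first runs agree unless the
first simulated run reads a cell of $V$. Both pairs agree unless a simulated run
reads a cell of $V$ or the two simulated runs read a common cell outside $H$.

By Cauchy--Schwarz, a simulated run reads a cell of $V$ with probability at most
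$\sum_{z\in V}g_z(x)\le\sqrt{Q\chi(x)}$. A common cell outside $H$ is read with
probability at most $\chi(x)$, and $\chi(x)\le\sqrt{Q\chi(x)}$ because
$\chi(x)\le Q$. Taking expectations over the fresh cells, we obtain
\[
|\E\,d(x)-a(x)|\le\sqrt{Q\chi(x)},
\qquad
\E[d(x)^2]\le a(x)^2+3\sqrt{Q\chi(x)}.
\]
Consequently
\begin{equation}\label{eq:variance}
\E\big[(d(x)-a(x))^2\big]\le5\sqrt{Q\chi(x)}.
\end{equation}

\emph{Gap bound.} Put $\xi(x):=|d(x)-a(x)|\cdot\mathbf 1[\chi(x)\le\beta]$. For
every $x$,
\[
d(x)-\xi(x)\le\phi_h(x)\le d(x)+\xi(x)+\chi(x)/\beta.
\]
If $\chi(x)\le\beta$, this follows from $a\le\phi_h\le a+\chi/\beta$. Otherwise
it follows from $\phi_h(x)=1<\chi(x)/\beta$. Hence $\gap(h,P)\ge\Delta-Z$, where
\[
Z:=\E_{x\sim P}\,\xi(x)+\E_U\,\xi(U)+\E_U\chi(U)/\beta\ge0.
\]
By \eqref{eq:variance} and Jensen's inequality, each of the first two terms has
expectation at most $(5\sqrt{Q\beta})^{1/2}$. Together with
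\eqref{eq:parameters} and \eqref{eq:chi}, this gives $\E Z\le\zeta^2$. So
$Z\le\zeta$ except with probability $\zeta$.
\end{proof}

\subsection{Public-key ceiling}\label{sec:ceiling}

An attacker knows neither the probe nor its keys. The next lemma shows that the
existence of the probe is enough.

\begin{lemma}[Behaviour of the test]\label{lem:test}
Let $C$ be a sampler of length $s\ge5$.
\begin{enumerate}
\item In every world, $\Test(C,\by,1^{sT})$ accepts a uniform $\by$ with
probability at most $3^{1-s}$.
\item Fix all cells other than the $J(C')$ with $|C'|=s$. This determines the
output distribution $P$ of $C$. Suppose that some $h\in\mathcal H$ has
$\gap(h,P)\ge1/s$. Then $S_{K^\ast}(\by)\ge2s$, except with probability
$8e^{-2s^2}$ over $J(C)$ and an independent $\by\sim P^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, $\widehat K$ does not depend on $\by$. For any contents of
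the tables, Hoeffding's lemma bounds the expectation of each exponential term of
$\Lambda(\by)$ by $e^{1/8}$. Hence
$\E\Lambda_{\widehat K}(\by)\le e^{1/8}2^{s+1}\le3\cdot2^s$. By Markov's
inequality, the test accepts with probability at most
$3\cdot2^se^{-2s}\le3^{1-s}$.

For the second claim, the queries of $C$ are too short to read any unfixed cell.
So $P$ is determined, and $\bx$ and $\by$ both have law $P^T$. Let $\mu_K$ be
the mean of $S_K$ under this law. Changing one word multiplies every term of
$\Lambda$ by a factor between $e^{-1/\sqrt T}$ and $e^{1/\sqrt T}$, and so
changes $S_K$ by at most $T^{-1/2}$. McDiarmid's inequality gives
$\Pr[|S_K-\mu_K|>u]\le2e^{-2u^2}$. There are at most $2^{(s+1)j}$ key sets of
size $j$, and
\[
\sum_{j\ge0}2^{(s+1)j}\cdot2e^{-2s^2(j+1)^2}\le4e^{-2s^2}.
\]
Except with probability $8e^{-2s^2}$, therefore, both $S_K(\bx)$ and $S_K(\by)$
lie within $s(|K|+1)$ of $\mu_K$ for every $K$. Assume that this holds.

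The term of $\Lambda$ indexed by $h$ is unchanged by averaging over the tables
outside $K_h$. Keeping only that term gives
$\mu_{K_h}\ge\sqrt T\,\gap(h,P)\ge s^4$. By the maximality of $K^\ast$ and the
bound $|K_h|\le s$,
\begin{align*}
S_{K^\ast}(\by)
&\ge S_{K^\ast}(\bx)-2s(|K^\ast|+1)\\
&\ge S_{K^\ast}(\bx)-3s|K^\ast|^2-2s\\
&\ge S_{K_h}(\bx)-3s|K_h|^2-2s\\
&\ge s^4-s(s+1)-3s^3-2s\ \ge\ 2s.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Public-key ceiling]\label{thm:ceiling}
In almost every world the following holds. Let $(q,\delta)$ be admissible, let
$\nu_0>0$, and let $j\ge1$ be an integer. For each of the three random channels,
every zero-bit public-key PRC relative to $\Orc$ has detection advantage less
than $\lambda^{-j}$ for all but finitely many $\lambda$ with
$\nu(\lambda)\ge\nu_0$.
\end{theorem}
\begin{proof}
By Section~\ref{sec:channels} it suffices to treat erasures, and we may take
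$\nu_0$ rational. There are then countably many choices of the scheme and of
$(q,\delta,\nu_0,j)$, so we may fix one. Put $\epsilon:=\lambda^{-j}$ and
$\zeta:=\epsilon/\lambda^2$. Take $s_0$ and $t$ from Lemma~\ref{lem:probe} and
its proof, and fix a polynomial $s\ge\max\{s_0,t,\lambda,4/\epsilon,5\}$.

\emph{The distinguisher.} Given $\pk$, build a sampler $C$ for $\Enc(\pk)$ and
pad it to length $s$. Request $T=s^{10}$ challenge words $\by$ and output
$\Test(C,\by,1^{sT})$. This is a PPT algorithm. By Lemma~\ref{lem:test}, it
accepts uniform words with negligible probability in every world.

\emph{A random world.} Let $\lambda\ge2$ satisfy $\nu(\lambda)\ge\nu_0$. Let $B$
be the event that $\Delta\ge\epsilon/2$ and the distinguisher rejects real
codewords. If $B$ occurs, then one of the following happens.
\begin{itemize}
\item No $h\in\mathcal H$ has $\gap(h,P)\ge\Delta-\zeta$. This has probability
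at most $2\zeta$ by Lemma~\ref{lem:probe}.
\item $\widehat K\ne K^\ast$ for $C$. This has probability at most
$3\cdot5^{-s}$ by Lemma~\ref{lem:unread}.
\item Some $h\in\mathcal H$ has $\gap(h,P)\ge\epsilon/4\ge1/s$, but
$S_{K^\ast}(\by)<2s$. The queries of $\KGen$ are too short to read any $J(C')$
with $|C'|=s$, so $C$ is determined by its coins and the other cells.
Lemma~\ref{lem:test} thus bounds this probability by $8e^{-2s^2}$.
\end{itemize}
Hence $\Pr[B]=O(\epsilon/\lambda^2)$.

\emph{A fixed world.} By Markov's inequality, the worlds with
$\Pr[B\mid\omega]>\epsilon/4$ have measure $O(\lambda^{-2})$. By
Borel--Cantelli, almost every world has $\Pr[B\mid\omega]\le\epsilon/4$ for all
large $\lambda$ with $\nu(\lambda)\ge\nu_0$. Suppose that the detection
advantage is at least $\epsilon$ at such a $\lambda$. Since $\Delta\le1$, we
have $\Delta\ge\epsilon/2$ with probability at least $\epsilon/2$ over the key
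pair. The distinguisher then accepts real codewords with probability at least
$\epsilon/4$. If this happens for infinitely many $\lambda$, the scheme is not
pseudorandom.
\end{proof}

\begin{corollary}[Adversarial-deletion ceiling]\label{cor:deletion}
In almost every world the following holds. Fix $q\ge2$, a list size $L\ge1$ and
a constant $\delta\in(0,1]$. Consider a $q$-ary public-key PRC relative to
$\Orc$ that has at least $L+1$ messages and outputs lists of size at most $L$.
Then there is an oblivious PPT channel, deleting at most $\delta n$ symbols,
after which the list omits some transmitted message with non-negligible
probability.
\end{corollary}
\begin{proof}
Fix a dyadic rational $0<\delta'\le\delta/(2L+2)$. The channel marks each
position independently with probability $\delta'$. It deletes the marked
positions if there are at most $\delta n$ of them, and otherwise deletes
nothing. By Markov's inequality, it differs from the random deletion channel of
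rate $\delta'$ with probability at most $1/(2L+2)$.

Suppose that the decoder succeeds against this channel, up to negligible error,
for each of the first $L+1$ messages $m_0,\dots,m_L$. On a uniform word after
random deletions, some $m_i$ appears in the list with probability at most
$L/(L+1)$. One index $i$ has this property for infinitely many $\lambda$.
Consider the zero-bit PRC that encodes $m_i$ and accepts when $m_i$ is listed.
At those $\lambda$ its detection advantage is at least
$1/(2L+2)-\negl(\lambda)$, contrary to Theorem~\ref{thm:ceiling}.
\end{proof}

\section{Secret-key codes and obfuscation}\label{sec:exist}

We now show that the test leaves the other primitives intact. The secret-key
codes rely on Lemma~\ref{lem:local}, and the obfuscator relies on
Lemma~\ref{lem:unread}.

\subsection{Secret-key codes}

A \emph{table game} is a game between an adversary and a challenger who uses
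only private coins and the contents of one table.

\begin{lemma}[Secret keys give private tables]\label{lem:private}
Fix a table game. Suppose that, when the table is fresh and private, every
unbounded adversary sending at most $\sigma$ messages wins with probability at
most $p(\lambda)$. Let the challenger instead use $R_k$ for a uniform secret
$k\in\bits^\lambda$. Then in almost every world, for all large $\lambda$, every
oracle circuit of length at most $\sigma$ wins with probability at most
$p(\lambda)+2/\sigma$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:transfer}, with $\mathcal A_\lambda$ the set of all
cells and one experiment for each circuit. The adversary reads at most
$\sigma^2$ cells and the challenger reads one. Fix at most $2\sigma^5$ cells.
Compare the experiment with one in which the challenger uses an independent
private table. The two can be coupled to agree unless $R_k$ is among the fixed
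cells or is read by the adversary. In the second experiment $k$ is independent
of everything else, so this has probability at most
$(2\sigma^5+\sigma^2)2^{-\lambda}\le1/\sigma$ for large $\lambda$.
\end{proof}

\begin{theorem}[Secret-key codes]\label{thm:secret}
In almost every world there are, relative to $\Orc$, an exponentially secure
length-doubling pseudorandom generator and exponentially secure secret-key PRCs
of the following kinds.
\begin{enumerate}
\item For every admissible $(q,\delta)$, a zero-bit code robust against random
erasures.
\item For fixed $q$ and $\delta<1-1/q$, a code with $\lambda$-bit messages and
$n=O(\lambda)$ that fails with probability $O(1/\sigma)$ against every
key-independent circuit of length at most $\sigma$ that deletes at most
$\delta n$ symbols.
\item For fixed $q$ and $\delta<1-\gamma_q$, a code with $\lambda$-bit messages
and $n=O(\lambda)$ that, for all but an $O(1/\sigma)$ fraction of keys, decodes
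every codeword after any $\delta n$ insertions and deletions.
\end{enumerate}
Each decoder rejects any fixed string for all but an $O(1/\sigma)$ fraction of
keys.
\end{theorem}
\begin{proof}
We may take $\delta$ rational, so that only countably many games arise. The key
is a uniform $k\in\bits^\lambda$. The generator outputs $2\lambda$ binary
entries of $R_k$. For the codes, reserve $n$ separate $q$-ary entries of $R_k$
for each pair $(m,r)\in\bits^\lambda\times\bits^\lambda$, and call the resulting
word $c(m,r)$. To encode $m$, output $c(m,r)$ for a uniform $r$. The zero-bit
code uses $m=0^\lambda$. Each decoder below searches all $2^{2\lambda}$
codewords, which takes one $\Run$ query of polynomial length.

By Lemma~\ref{lem:private}, it suffices to analyse these schemes with a private
table. The output of the generator is then uniform. Up to $\sigma$ encodings are
independent and uniform unless a value of $r$ repeats, which has probability at
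most $\sigma^22^{-\lambda}$.

\emph{Erasures.} Take $n:=\lceil6\lambda/(1-\delta)\rceil$. Accept if at least
$3\lambda$ symbols survive and they all agree with one codeword. By the Chernoff
bound, an erased codeword is rejected with probability at most
$e^{-3\lambda/4}$. A string independent of the table is accepted with
probability at most $2^{2\lambda}q^{-3\lambda}\le2^{-\lambda}$.

\emph{Adversarial deletions.} Given $y$ with $|y|\ge(1-\delta)n$, output $m$ if
$(m,r)$ is the only pair whose codeword contains $y$ as a subsequence. Reject in
all other cases. Greedy matching shows that a uniform word contains a fixed such
$y$ with probability
\[
\Pr[\Bin(n,1/q)\ge|y|]\le\exp\big(-2(1-\delta-1/q)^2n\big).
\]
This is at most $2^{-3\lambda}$ for a suitable $n=O(\lambda)$. The output of the
channel is independent of all codewords except the transmitted one. A union
bound gives both correct decoding and rejection of fixed strings.

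\emph{Worst-case edits.} Output $m$ if $(m,r)$ is the only pair whose codeword
is within $\delta n$ insertions and deletions of $y$, and reject otherwise. Two
words of length $n$ within this distance of one string have an LCS of length at
least $(1-\delta)n$. For independent uniform words, the expected LCS length is
at most $\gamma_qn$ by superadditivity. By McDiarmid's inequality it reaches
$(1-\delta)n$ with probability at most $\exp(-(1-\delta-\gamma_q)^2n)$. This is
at most $2^{-6\lambda}$ for a suitable $n=O(\lambda)$. A union bound over pairs
of codewords gives correct decoding. Finally, let $\pi$ be the probability that
a uniform word is within this distance of a fixed $y$. Then
$\pi^2\le2^{-6\lambda}$, so $y$ is accepted with probability at most
$2^{2\lambda}\pi\le2^{-\lambda}$.
\end{proof}

\subsection{Obfuscation}

\begin{theorem}[Obfuscation]\label{thm:io}
In almost every world there is an exponentially secure indistinguishability
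obfuscator for all circuits with $\Orc$-gates.
\end{theorem}
\begin{proof}
Pad $C$ to length $s:=\max\{|C|,\lambda\}$, draw $r\in\bits^s$, and obtain
$(\tau,v):=\Obf(C,r)$. Output the circuit $y\mapsto\Eval(\tau,v,y)$, which
computes the same function as $C$. Security at parameter $s$ implies security at
any smaller parameter, so we may assume $s=\lambda$.

\emph{Removing the dependence on the cells read.} Let $\Orc_\lambda$ be the
oracle obtained by using $K^\ast$ in place of $\widehat K$ in every $\Test$
query, nested or not, whose sampler has length at least $\lambda$. The functions
$S_K$ are left unchanged. By Lemma~\ref{lem:unread}, Borel--Cantelli and
induction on the query length, almost every world has $\Orc_\lambda=\Orc$ for
all large $\lambda$. It therefore suffices to prove security relative to
$\Orc_\lambda$.

Let $\mathcal A_\lambda$ consist of the cells $F(u)$ with $|u|=2\lambda$ and
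$G(\tau)$ with $|\tau|=\lambda$. Fix all other cells. A circuit of length at
most $\lambda$ cannot read $\mathcal A_\lambda$, so the function it computes is
now fixed. So are the answers to all $\Test$ queries whose samplers are shorter
than $\lambda$.

For a handle with $|\tau|=\lambda$, let $\Open(\tau,v)$ perform the same
decryption and check as $\Eval$. It returns the whole truth table of the
decrypted circuit if the check passes, and $\bot$ otherwise. An unbounded
algorithm that knows the fixed cells can simulate $\Orc_\lambda$ using only
$\Obf$ and $\Open$ at size $\lambda$. The one case to check is a $\Test$ query
with a sampler of length at least $\lambda$. There the words $\bx$ are computed
recursively, and $K^\ast$ and the answer are functions of $\bx$, $\by$ and the
tables. The set $A$ is not needed. By the count in Lemma~\ref{lem:local}, a
distinguisher of length at most $\sigma$ becomes an algorithm that makes at most
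$Q:=\sigma^2$ calls to $\Obf$ and $\Open$ and reads at most $\sigma^2$ cells of
$\mathcal A_\lambda$.

\emph{The experiment.} Fix a distinguisher and circuits $C_0,C_1$ of length
$\lambda$. There are at most $2^{2\sigma}$ such choices for large $\lambda$. The
experiment fails if the two circuits are not equivalent. Otherwise it draws a
bit $b$ and a string $r^\ast\in\bits^\lambda$, and sets $u^\ast:=(C_b,r^\ast)$.
It gives the distinguisher $(\tau^\ast,v^\ast):=\Obf(u^\ast)$, and succeeds if
the distinguisher outputs $b$. Fix at most $N:=2\sigma^5$ cells of
$\mathcal A_\lambda$, and suppose that the circuits are equivalent.

\emph{An ideal experiment.} Draw $(\tau^\ast,v^\ast)$ uniformly, independently
of $F,G,b,r^\ast$. Answer $\Open(\tau^\ast,v^\ast)$ with the common truth table,
and answer $\Open(\tau^\ast,v)$ with $\bot$ for $v\ne v^\ast$. Answer all other
calls using $F$ and $G$. This execution is independent of $(b,r^\ast)$, so it
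succeeds with probability $1/2$. Consider three events.
\begin{enumerate}
\item $F(u^\ast)$ or $G(\tau^\ast)$ is one of the fixed cells. This has
probability at most $2N2^{-\lambda}$.
\item The execution reads $F(u^\ast)$. This has probability at most
$Q2^{-\lambda}$.
\item $F(u)=\tau^\ast$ for some $u$ that is submitted to $\Obf$, or that equals
$u^\ast\oplus v^\ast\oplus v$ for a call $\Open(\tau^\ast,v)$ with
$v\ne v^\ast$. Let the experiment also read these last cells, without revealing
them. It then reads at most $Q$ cells of $F$. Each fixed cell of $F$, and each
newly read one, equals $\tau^\ast$ with probability $2^{-\lambda}$. So this
event has probability at most $(N+Q)2^{-\lambda}$.
\end{enumerate}

\emph{Coupling.} Outside the first event, overwrite $F(u^\ast):=\tau^\ast$ and
$G(\tau^\ast):=u^\ast\oplus v^\ast$. The resulting cells and challenge have the
same law as in the real experiment outside the corresponding event. Outside all
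three events, the overwritten cells give the same answers as the ideal
experiment. Indeed, calls to $\Obf$, and calls to $\Open$ with
$\tau\ne\tau^\ast$, read neither overwritten cell. The challenge handle decrypts
to $u^\ast$ and passes the check. Every other handle beginning with $\tau^\ast$
fails the check.

The real experiment therefore succeeds with probability at most
\[
\tfrac12+(3N+2Q)2^{-\lambda}\le\tfrac12+1/\sigma
\]
for large $\lambda$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Scope of the separation}\label{sec:scope}

The condition on the noise exponent cannot be weakened. The matching
construction repeats the short ciphertexts of Sahai and Waters~\cite{SW} until
one survives. Ghentiyala and Guruswami~\cite{GG} made the corresponding
observation for secret-key codes and sub-constant noise.

\begin{proposition}[Vanishing noise exponent]\label{prop:match}
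In almost every world, for every admissible $(q,\delta)$ with
$\nu(\lambda)\to0$, there is a zero-bit public-key PRC relative to $\Orc$ that
is robust against each of the three random channels.
\end{proposition}
\begin{proof}
Let $b$ be the largest integer at most $\lambda$ with
$(1-\delta)^b\ge1/\lambda$. Either $b=\lambda$ or
$(b+1)\log q>(\log\lambda)/\nu$. Since $\log q=O(\log\lambda)$, in both cases
$b\log q/\log\lambda\to\infty$. Let $\ell$ be the largest integer with
$2^{4\ell}\le q^b$. Then $2^{\ell/10}$ is superpolynomial in $\lambda$. So the
generator $\PRG:\bits^\ell\to\bits^{2\ell}$ and the obfuscator, at security
parameter $\ell$, are secure against adversaries of size polynomial in
$\lambda$. The same holds for the puncturable pseudorandom function
$f_\kappa:\bits^{2\ell}\to\bits^\ell$ obtained from $\PRG$ by the standard tree
construction (see~\cite{SW}).

The secret key is $\kappa$. The public key is an obfuscation of the suitably
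padded circuit
\[
r\mapsto\big(\PRG(r),\,f_\kappa(\PRG(r))\big).
\]
Its output on a uniform $r$ is pseudorandom given the public key, by the hybrid
argument of~\cite{SW}. First replace $\PRG(r)$ by a uniform $u$, which lies
outside the image of $\PRG$ except with probability $2^{-\ell}$. Next obfuscate
the equivalent circuit whose key is punctured at $u$. Finally replace
$f_\kappa(u)$ by a uniform string. Since sampling is public, the same conclusion
follows for polynomially many outputs.

Read an output as a residue modulo $2^{3\ell}$. Choose a uniform integer in
$[0,q^b)$ with that residue, and write it as a block of $b$ symbols. A uniform
residue gives a block within statistical distance $2^{-\ell}$ of uniform. A
codeword consists of $\lambda^2$ independent blocks, and so is pseudorandom.

The decoder accepts if some $b$ consecutive unerased symbols have a residue of
the form $(u,f_\kappa(u))$. Each block escapes the channel with probability at
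least $1/\lambda$, so a codeword is rejected with probability at most
$e^{-\lambda}$. For a uniform input, each window passes with probability at most
$2^{1-\ell}$, and there are polynomially many windows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:ceiling}, \ref{thm:secret} and~\ref{thm:io} and
Proposition~\ref{prop:match} each hold in almost every world. Fix a world in
which all four hold. If $\nu$ does not tend to zero, then
$\nu(\lambda)\ge\nu_0$ infinitely often for some $\nu_0>0$, and
Theorem~\ref{thm:ceiling} excludes robustness. The other assertions are
immediate.
\end{proof}

The separation concerns relativising constructions only. It is consistent with
the public-key codes of~\cite{CG,GG,DFV}, which use the structure of specific
assumptions. It also makes no claim about virtual black-box obfuscation.
Relative to $\Orc$, an obfuscated secret-key encoder can be submitted to $\Test$
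as a short sampler, whereas black-box access to the same encoder provides no
such sampler. Lastly, the proof needs the channel to destroy symbols, so it does
not cover channels that only insert them.

\section{Conclusion and open problems}\label{sec:conclusion}

Relative to a single oracle, secret-key PRCs with strong deletion tolerance
coexist with exponentially secure iO, while public-key PRCs for admissible
random noise exist exactly when $\log(1/(1-\delta))=o(\log q)$. The construction
in that range uses no secret-key code. Thus a relativising compiler from these
primitives cannot preserve any constant noise tolerance over a fixed alphabet.

Two questions remain. The first is whether a public-key PRC for substitutions, a
secret-key PRC for adversarial edits, and iO together yield a public-key PRC for
a constant fraction of adversarial edits. The second is whether some
puncturing-type property of secret-key PRCs suffices for an iO-based compiler
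and can be achieved from concrete assumptions.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by an AI system (Claude,
Anthropic). It has not been refereed or formally verified.

\end{document}
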